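# A Short Proof of the Exponential Separation for Quantum Tunneling Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Su, and Li stated an exponential query separation for double-well landscapes in $\mathbb R^d$. Started from the local ground state of one well, their quantum tunneling walk (QTW) reaches the other well with $\mathrm{poly}(d)$ queries, while classical algorithms need exponentially many. We give a short, self-contained proof of this theorem. Our landscape is a paraboloid with a narrow valley in a hidden direction. The min–max principle reduces its low-energy dynamics to a one-dimensional double well that does not depend on $d$, so no WKB expansion or tunneling amplitude is needed. We also show why a new landscape is called for. On the original one, with the original scaling of parameters, the walk moves asymptotically no probability into the target in subexponential time.

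## 1 Introduction

A classical optimization algorithm learns about an objective $f:\mathbb R^d\to\mathbb R$ one point at a time. When $f$ is nonconvex, knowing one minimum may be of little help in locating another. A quantum algorithm can instead evolve a wave function by the Schrödinger equation
$$i\partial_t\Phi=H\Phi,\qquad H=-h^2\Delta+f. \tag{1}$$
If $f$ has two resonant wells, a low-energy state in one well moves to the other in time $\pi/(E_1-E_0)$, where $E_0<E_1$ are the lowest eigenvalues of $H$.

Liu, Su, and Li [LSL23] based QTW on this effect and used it to separate quantum from classical query complexity. The separation was later applied in [GZL22, Appendix D] and restated in [YZL+26]. We know of no argument for it other than the original one. That argument estimates $E_1-E_0$ through the Helffer–Sjöstrand theory [HS84], which involves WKB approximations, Agmon estimates, and an interaction matrix. These asymptotics concern $h\to0$ in a fixed dimension, but they are applied at $h=\Theta(1/d)$, where their remainders are not controlled. This raises the following question.

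**Question 1.1.** *Can the separation be proved without computing a tunneling amplitude in high dimension?*

**Contributions.** We answer Question 1.1 by giving an elementary proof of [LSL23, Theorem 1.2].

**Theorem 1.1** (informal version of Theorem 4.1). *In every dimension $d$ there is a smooth landscape with exactly two local minima, both global, one known and one hidden. From the local ground state of the known minimum, QTW hits a neighborhood of the hidden one with high probability using $O(d^4)$ queries. Every classical algorithm that knows the same minimum needs $e^{\Omega(d)}$ local queries to hit that neighborhood.*

The proof rests on three properties of our landscape.

- Outside a cone around a random direction, it equals $|x|^2$. Classical algorithms therefore see only this paraboloid.
- It is everywhere at least the sum of a one-dimensional double well and a transverse harmonic oscillator. This bounds the eigenvalues from below.
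- It equals that sum near the axis of the cone. This bounds the eigenvalues from above, and the two bounds meet as $hd\to0$.

We obtain all the query and probability bounds of the formal restatement [LSL23, Theorem 4.1]. That restatement also names a particular piecewise formula for $f$, **which we do not keep**. Appendix A proves that the claimed tunneling does not occur for that formula with the parameters chosen in [LSL23]. The fixed-dimension estimates summarized in [LSL23, Theorem 1.1] are a separate matter, and we neither use nor reprove them.

Several ingredients come from earlier work. The classical lower bound uses the hidden-direction method of [JLGJ18], as does [LSL23]. Variational reduction to one dimension is standard for thin waveguides [BMT07]. Rotated separable double wells appear in [LZW23], and [HOA+25] alters potentials where the ground state is small. What we add is the landscape, a reduction that is uniform in $d$, and Appendix A. A different result [LWWZ25] gives an $\exp(d^{\Omega(1)})$ separation for a time-dependent evolution from an efficiently preparable state. It does not imply Theorem 1.1.

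**Organization.** Section 2 fixes the query models. Section 3 builds the landscape and finds its low-energy states. Section 4 proves the two query bounds, and Section 5 lists open questions. The proof of Theorem 1.1 does not use Appendix A.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ or operator norm, and $\mathbb B(x,r)$ for an open ball. The quadratic form of an operator $P$ is $P[u]$. Eigenvalues are numbered from $0$. Eigenfunctions are real, normalized, and extended by zero outside their domains.

Given a unit vector $v$, write $x=sv+y$ with $y\perp v$, and let $\mathcal C_v=\{x:s\ge|x|/2\}$. Fix a radius $a\in(0,1/2)$, as small as desired. The two wells are
$$W_-=\mathbb B(0,a),\qquad W_+=\mathbb B(v,a)\subset\mathcal C_v\setminus\{0\}.$$

### 2.2 Classical preparations

**Definition 2.1** (Local queries). A local query at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. A classical algorithm makes such queries adaptively, possibly using randomness, and then outputs a point.

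We need the standard bound on spherical caps [Bal97].

**Lemma 2.1.** *The cone $\mathcal C_v$ contains at most a fraction $e^{-d/8}$ of the unit sphere.*

*Proof.* If $x\in\mathcal C_v$ and $|x|\le1$, then $|x-v/2|^2\le|x|^2-|x|/2+1/4\le3/4$. So the cone occupies at most a fraction $(3/4)^{d/2}\le e^{-d/8}$ of the unit ball, and it occupies the same fraction of the sphere. ∎

### 2.3 Quantum preparations

Let $\psi_0>0$ and $\psi_1$ be the two lowest eigenfunctions of $H$. Let $\Pi$ be the orthogonal projection onto their span $\mathcal F$. Several notions of local ground state occur in [LSL23], and our proof covers each of the following.

**Definition 2.2** (Local ground states).

1. The *two-level* states are $\Phi_\mp=(\psi_0\pm\psi_1)/\sqrt2$. The sign of $\psi_1$ is chosen so that $\Phi_-$ has the larger mass in $W_-$.
2. The *Dirichlet* states $\phi_\pm\ge0$ are the ground states of $H$ on any connected open sets $D_\pm$ that contain $W_\pm$ and are disjoint from $W_\mp$.
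3. The *orthonormalized* states $e_\pm$ are obtained from $\Pi\phi_\pm$ by applying the inverse square root of their Gram matrix.

The proof of the separation in [LSL23] works with the first kind. For the second kind, [LSL23] removes a small Agmon ball around the other minimum. We remove the whole other well, so that $\phi_-$ has no mass in the target.

**Definition 2.3** (QTW). One trial takes a copy of the local ground state of $W_-$, evolves it under (1) for a uniformly random time $t\in[0,\tau]$, and measures the position.

As in [LSL23], a quantum query maps $|x,z\rangle$ to $|x,z+f(x)\rangle$, and operations that do not depend on $f$ are free. Let $H'$ be $H$ restricted to $\mathbb B(0,2)$ with Dirichlet conditions. Unitaries on this ball are extended by the identity outside it. The next lemma is randomized simulation in the interaction picture [BCS+20, RRW22], analyzed through the mean unitary as in [CHKT21].

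**Lemma 2.2.** *Suppose $|f|\le4$ on $\mathbb B(0,2)$. For $t,\epsilon>0$ there is a random unitary $R$, using $2\lceil32t^2/\epsilon^2\rceil$ queries, such that $\mathbb E\|R\Phi-e^{-itH'}\Phi\|^2\le\epsilon^2$ for every unit vector $\Phi$.*

*Proof.* Write $H'=L+f$, $m=\lceil32t^2/\epsilon^2\rceil$, and $\delta=t/m$. One step applies $e^{-i(\delta-\sigma)L}e^{-i\delta f}e^{-i\sigma L}$ with $\sigma$ uniform in $[0,\delta]$. It costs two queries, one to compute $f$ and one to erase it. Consider the operator
$$e^{-i\delta L}-i\int_0^\delta e^{-i(\delta-\sigma)L}fe^{-i\sigma L}\,d\sigma .$$
By Taylor's formula it is within $8\delta^2$ of the mean of one step. By Duhamel's formula, applied twice, it is within $8\delta^2$ of $e^{-i\delta H'}$. The product $R$ of $m$ independent steps therefore satisfies $\|\mathbb ER-e^{-itH'}\|\le16t^2/m$. Hence
$$\mathbb E\|R\Phi-e^{-itH'}\Phi\|^2=2-2\,\mathrm{Re}\langle e^{-itH'}\Phi,(\mathbb ER)\Phi\rangle\le32t^2/m\le\epsilon^2.\qquad∎$$

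From spectral theory we use the min–max principle, Rellich's compactness theorem, positivity of ground states, and three further textbook facts.

**(S1)** The Dirichlet eigenvalues of a Schrödinger operator on a bounded interval are simple, and the $j$th eigenfunction changes sign exactly $j$ times.

**(S2)** Let $P$ be such an operator, with eigenpairs $(\lambda_j,\varphi_j)$. If $u_0,\dots,u_m\in H_0^1$ are real and orthonormal with $P[u_j]\le\lambda_j$, then $u_j=\pm\varphi_j$. Indeed, by induction $u_j$ is orthogonal to $\varphi_0,\dots,\varphi_{j-1}$, so it attains the minimum that defines $\lambda_j$.

**(S3)** The oscillator $-h^2\Delta_y+|y|^2$ on $\mathbb R^{d-1}$ has ground state $G(y)\propto e^{-|y|^2/2h}$, ground energy $(d-1)h$, and spectral gap $2h$. Since $\int|y|^2G^2=(d-1)h/2$, Markov's inequality gives
$$\int_{|y|\ge r}G^2\le\frac{hd}{2r^2}. \tag{2}$$
For $d=1$ there is no variable $y$, and we set $G=1$.

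## 3 Quantum Tunneling Along a Hidden Valley

### 3.1 A one-dimensional double well

Fix a smooth function $\beta$ on $[0,1]$ that is symmetric about $1/2$, zero on $[0,a/2]$, and positive and nondecreasing on $(a/2,1/2]$. For $\kappa>0$ let
$$U(s)=\sin^2(\pi s)+\kappa\beta(s),\qquad T=-\partial_s^2+U,$$
with Dirichlet conditions on $(0,1)$. Denote the eigenpairs of $T$ by $(\lambda_j,\varphi_j)$.

Let $\mu_0<\mu_1$ be the lowest Dirichlet eigenvalues of $-\partial_s^2+\sin^2(\pi s)$ on $(0,a/2)$. Let $g_-\ge0$ be its ground state, and put $g_+(s)=g_-(1-s)$.

**Lemma 3.1.** *As $\kappa\to\infty$, we have $\lambda_0,\lambda_1\to\mu_0$ and $\lambda_2\to\mu_1$. With suitable signs, $(\varphi_0\pm\varphi_1)/\sqrt2\to g_\mp$ in $L^2$.*

*Proof.* By (S1), $\varphi_0,\varphi_2$ are the lowest eigenfunctions that are even about $1/2$, and $\varphi_1,\varphi_3$ are the lowest odd ones. Fix a parity $p\in\{0,1\}$. Extending the eigenfunctions on $(0,a/2)$ with this parity gives trial functions, so $\lambda_{2j+p}\le\mu_j$ for $j=0,1$.

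The restrictions $u_j=\sqrt2\,\varphi_{2j+p}|_{(0,1/2)}$ are orthonormal and have energies $\lambda_{2j+p}$. They are therefore bounded in $H^1$ and satisfy $\int\beta u_j^2\le\mu_1/\kappa$. Every sequence $\kappa\to\infty$ has a subsequence along which they converge weakly in $H^1$ and strongly in $L^2$.

The limits are orthonormal, vanish at $0$ and on $[a/2,1/2]$, and have energies at most $\liminf\lambda_{2j+p}\le\mu_j$. By (S2) they are the two lowest eigenfunctions on $(0,a/2)$, up to sign. This also forces $\lambda_{2j+p}\to\mu_j$. ∎

### 3.2 Definition of the landscape

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[2/3,\infty)$. Since $U'(0)=0$, we can take $h<1/2$ so small that $h^2U'(s)\le2s$ on $[0,1/2]$. We attach parabolic walls to $h^2U$ by setting
$$V(s)=\int_0^s\Big[\big(1-\chi(z/h^2)\big)\,2z+\chi(z/h^2)\,h^2U'(z)\Big]dz\qquad(0\le s\le\tfrac12),$$
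with $V(s)=s^2$ for $s\le0$ and $V(s)=V(1-s)$ for $s\ge1/2$.

The difference $V-h^2U$ has derivative in $[0,2s]$ on $[0,h^2]$ and is constant on $[h^2,1-h^2]$. Also $0<V'(s)\le2s$ on $(0,1/2)$. So $V$ is smooth, its only local minima are $0$ and $1$, and
$$V(s)=s^2\ \text{ for }s\le h^2/2,\qquad 0\le V(s)\le s^2\ \text{ on }\mathbb R,\qquad U\le h^{-2}V\le U+h^2\ \text{ on }[0,1]. \tag{3}$$

The landscape is
$$\boxed{\,f_v(x)=V(s)+|y|^2+\big(1-\chi(s/|x|)\big)\big(s^2-V(s)\big),\qquad f_v(0)=0.\,} \tag{4}$$

**Lemma 3.2.** *The function $f_v$ is smooth and has the following properties.*

1. *$f_v(x)=|x|^2$ near the origin and outside $\mathcal C_v$.*
2. *$V(s)+|y|^2\le f_v(x)\le|x|^2$, with equality on the left when $|y|\le s$.*
3. *Its only local minima are $0$ and $v$. Both are global and nondegenerate.*

*Proof.* By (3), the last term of (4) lies in $[0,s^2-V(s)]$ and vanishes for $s\le h^2/2$. Smoothness and the first two claims follow, using $1/\sqrt2>2/3$.

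For fixed $s$, the last term is nondecreasing in $|y|$, so $f_v$ is strictly increasing in $|y|$. Every local minimum thus lies on the axis $y=0$, where $f_v=V$. Finally, $f_v$ equals $|x|^2$ near $0$ and $|x-v|^2$ near $v$. ∎

### 3.3 Reduction to one dimension

Take $f=f_v$ and rescale the Hamiltonian as
$$K=h^{-2}\big(H-(d-1)h\big).$$
Its spectrum is discrete because $f_v\to\infty$ at infinity. Denote its eigenpairs by $(k_j,\psi_j)$. A limit as $hd\to0$ means a limit along every sequence of pairs $(d,h)$ with $hd\to0$, so it is uniform in the dimension.

**Lemma 3.3.** *Fix $\kappa$ and $j\in\{0,1,2\}$. As $hd\to0$, with suitable signs,*
$$k_j\to\lambda_j,\qquad\|\psi_j-\varphi_j\otimes G\|\to0 .$$
*The same holds with $H'$ in place of $H$.*

*Proof. Upper bound.* Fix $0<r\le a/2$. Let $\zeta(y)=\min\{1,(2-2|y|/r)_+\}$ and $G_r=\zeta G/\|\zeta G\|$. Integration by parts gives
$$\int h^2|\nabla(\zeta G)|^2+\big(|y|^2-(d-1)h\big)\zeta^2G^2\,dy=h^2\|G\nabla\zeta\|^2 .$$
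By (2), $\|\zeta G\|\to1$ and $\|G\nabla\zeta\|\to0$.

For $u\in C_c^\infty(r,1)$, the function $u\otimes G_r$ is supported in $\{|y|\le s\}\cap\mathbb B(0,2)$, where $f_v=V(s)+|y|^2$. Hence (3) gives
$$K[u\otimes G_r]\le T[u]+o(1)\|u\|^2, \tag{5}$$
with $o(1)$ independent of $u$. Since $r$ is arbitrary and $C_c^\infty(0,1)$ is dense in $H_0^1(0,1)$, the min–max principle yields $\limsup k_j\le\lambda_j$.

*Lower bound.* Write $\psi_j=u_j\otimes G+\psi_j^\perp$, where $u_j(s)=\int\psi_j(s,y)G(y)\,dy$. The inequality $f_v\ge V(s)+|y|^2$ and (S3) give
$$k_j\ \ge\ \int_{\mathbb R}\big(|u_j'|^2+h^{-2}Vu_j^2\big)\,ds+\frac2h\|\psi_j^\perp\|^2 .$$
The left side is bounded above. So $\|\psi_j^\perp\|\to0$, the $u_j$ are bounded in $H^1(\mathbb R)$, and $\int\mathrm{dist}(s,[0,1])^2u_j^2\,ds=O(h^2)$.

The $u_j$ are functions of one variable, whatever $d$ is. Along a subsequence of any given sequence, they therefore converge weakly in $H^1(\mathbb R)$ and strongly in $L^2(\mathbb R)$. The limits $u_j^*$ are orthonormal and vanish outside $[0,1]$, so they lie in $H_0^1(0,1)$. By (3) and lower semicontinuity,
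$$T[u_j^*]\le\liminf k_j\le\limsup k_j\le\lambda_j .$$
Now (S2) gives $u_j^*=\pm\varphi_j$, so all three inequalities are equalities. Both halves of the proof apply unchanged to $H'$. ∎

### 3.4 Local ground states

Write $X\approx Y$ if $\lim_{\kappa\to\infty}\limsup_{hd\to0}\|X-Y\|=0$. By (2) and the supports of $g_\pm$,
$$\mathbf 1_{W_\pm}(g_\pm\otimes G)\approx g_\pm\otimes G. \tag{6}$$

**Lemma 3.4.** *We have $\Phi_\pm\approx\phi_\pm\approx e_\pm\approx g_\pm\otimes G$, uniformly in the choice of $D_\pm$.*

*Proof.* For $\Phi_\pm$, combine Lemmas 3.1 and 3.3.

For $\phi_\pm$, apply (5) to $H^1$ approximations of $g_-$ from $C_c^\infty(0,a/2)$ and to their mirror images. The resulting trial functions are supported in $W_\pm\subset D_\pm$, so $K[\phi_\pm]\le\mu_0+o(1)$. On the other hand, $K[\phi_\pm]\ge k_0+(k_2-k_0)\|\phi_\pm-\Pi\phi_\pm\|^2$. Thus
$$\limsup_{hd\to0}\|\phi_\pm-\Pi\phi_\pm\|^2\le\frac{\mu_0-\lambda_0}{\lambda_2-\lambda_0},$$
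and the right side tends to $0$ by Lemma 3.1.

It follows that $\phi_-\approx\langle\Phi_-,\phi_-\rangle\Phi_-+\langle\Phi_+,\phi_-\rangle\Phi_+$. The second coefficient is $\approx0$ by (6), because $\phi_-$ vanishes on $W_+$. The first is $\approx\langle g_-\otimes G,\phi_-\rangle\ge0$, so normalization makes it $\approx1$. The same argument applies to $\phi_+$.

Finally, the Gram matrix of $\Pi\phi_\pm$ is $\approx I$, which gives $e_\pm\approx\phi_\pm$. ∎

## 4 Comparison Between QTW and Classical Algorithms

As in [LSL23], the direction $v$ is uniformly random and hidden from the algorithm. All other parameters are public.

**Problem 4.1.** Given query access to $f_v$ and the known minimum $0$, output a point of $W_+$.

### 4.1 Classical lower bound

**Proposition 4.1.** *A classical algorithm with $N$ local queries queries or outputs a point of $W_+$ with probability at most $(N+1)e^{-d/8}$.*

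*Proof.* Fix the algorithm's randomness and run it on the function $|x|^2$. Its queries and output are at most $N+1$ points that do not depend on $v$. By Lemma 2.1, except with probability $(N+1)e^{-d/8}$, none of them lies in $\mathcal C_v\setminus\{0\}$. In that case $f_v=|x|^2$ near each of them. By induction on the queries, the run on $f_v$ is then the same run, and it misses $W_+$. ∎

### 4.2 Quantum upper bound

**Proposition 4.2.** *For every $\epsilon>0$ there are constants $\kappa,c,C>0$, depending only on $a$ and $\epsilon$, such that the following holds for all $d$ and $v$. Set $h=c/d$ and $\tau=Cd^2$, and let $\Phi$ be any of $\Phi_-,\phi_-,e_-$. Then $\|\mathbf 1_{W_-}\Phi\|^2\ge1-\epsilon$. One trial of QTW from $\Phi$ uses $O(d^4)$ queries and, with probability at least $1/2-\epsilon$, returns a point that one further query certifies to lie in $W_+$.*

*Proof.* Put
$$\tau=\frac{\pi}{h^2(\lambda_1-\lambda_0)},$$
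which is finite by (S1). For fixed $\kappa$, the rescaled time $h^2t$ is bounded on $[0,\tau]$. By Lemma 3.3, both $e^{-itH}$ and $e^{-itH'}$ therefore multiply $\varphi_j\otimes G$ by $e^{-it((d-1)h+h^2\lambda_j)}$, up to an error that tends to $0$ uniformly on $[0,\tau]$.

By Lemmas 3.1 and 3.4, $\Phi\approx(\varphi_0+\varphi_1)\otimes G/\sqrt2$. Hence, for a real phase $\alpha(t)$ and uniformly on $[0,\tau]$,
$$e^{-itH}\Phi\ \approx\ e^{-itH'}\Phi\ \approx\ e^{i\alpha(t)}\Big(\cos\frac{\pi t}{2\tau}\;g_-+i\sin\frac{\pi t}{2\tau}\;g_+\Big)\otimes G. \tag{7}$$

Accept a measured point if $|x|>1-a/2$ and $f_v(x)<a^2/100$. By Lemma 3.2, an accepted point has $|y|<a/10$ and $-a/10<s<1+a/10$. Then $s>1-3a/5$, so $x\in W_+$.

By (2) and (3), a sample from $|g_+\otimes G|^2$ is accepted with probability $\approx1$. The two terms of (7) have disjoint supports, and $\sin^2(\pi t/2\tau)$ has mean $1/2$ on $[0,\tau]$. So a trial is accepted with probability $\approx1/2$. Also $\|\mathbf 1_{W_-}\Phi\|^2\approx1$ by (6).

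Choose $\kappa$ large, and then $c$ small, so that these errors are below $\epsilon/2$ whenever $hd\le c$. With $h=c/d$ we get $\tau=Cd^2$, where $C=\pi/(c^2(\lambda_1-\lambda_0))$.

Since $0\le f_v\le4$ on $\mathbb B(0,2)$, Lemma 2.2 implements the evolution with root-mean-square error $\epsilon/4$ using $O(d^4)$ queries. This changes the acceptance probability by at most $\epsilon/2$. ∎

Take $\epsilon=1/100$ and repeat the trial $n$ times. Together with Lemma 3.2 and Proposition 4.1, this gives the formal version of Theorem 1.1.

**Theorem 4.1.** *Fix $a\in(0,1/2)$. There are constants $\kappa,c>0$ such that, in every dimension $d\ge1$, the landscape (4) with $h=c/d$ has the following properties.*

1. *It is smooth, and its only local minima are the global minima $0$ and $v$.*
2. *For every $v$, given $n$ copies of the local ground state of $W_-$, QTW solves Problem 4.1 with probability at least $1-(2/3)^n$ using $n\cdot O(d^4)$ queries.*
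3. *For uniformly random $v$, every classical algorithm with at most $e^{d/16}-1$ local queries fails with probability at least $1-e^{-d/16}$.*

In the notation of [LSL23, Theorem 4.1], the constants are $A=1/3$ and $B=1/16$.

### 4.3 The role of the initial state

The initial state lies almost entirely in $W_-$. By (7), the wave function stays concentrated in the two wells while it passes from one to the other. The success of QTW is thus due to the evolution, and not to any initial mass in the target.

The initial state does depend on $v$, since it lies along the valley. Liu, Su, and Li also stress that their separation relies on the state carrying information about $v$ [LSL23, Section 4.3.3]. Outside their theorem, they suggest that the problem may stay hard for classical algorithms given position samples of the state. That stronger property fails for (4), where a sample typically reveals $v$ approximately.

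## 5 Discussion

The only fact about the tunneling rate that the proof needs is $\lambda_1>\lambda_0$ for one fixed Sturm–Liouville operator. The dimension enters the spectral analysis only through the Markov bound (2). We leave two questions open.

- Is there a double-well landscape on which QTW keeps its advantage against classical algorithms given samples of the initial state? A lower bound of this kind is known for ground states on graphs [HLS26].
- Can QTW achieve an $e^{\Omega(d)}$ separation from an efficiently preparable local ground state?

## Appendix A. The Original Landscape

In this appendix we use the notation of [LSL23, Section 4.3]. Let $a/2\le w<a\le b$, and set
$$W_-=\mathbb B(0,a),\quad W_+=\mathbb B(2bv,a),\quad B_v=\{w<s<2b-w,\ |y|^2<a^2-w^2\}\setminus(W_-\cup W_+).$$
The function $f$ equals $\omega^2|x|^2/2$ on $W_-$, $\omega^2|x-2bv|^2/2$ on $W_+$, $H_1$ on the bridge $B_v$, and $H_2$ on the remaining plateau. With $H_0=\omega^2a^2/2$, the heights satisfy $0<H_0,H_1\le H_2$. For a unit vector $\Phi$, let $p(t)=\|\mathbf 1_{W_+}e^{-itH}\Phi\|^2$.

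**Proposition A.1.**

1. *For all parameter values, if $\Phi$ is radial, then $p(t)\le(1+H_2t)^2e^{-d/8}$. This covers the Dirichlet ground state of $W_-$.*
2. *Let $\ell=h(d-3)/2$. Suppose that $a,b,w,\omega,H_1,H_2,\ell$ have positive limits as $d\to\infty$, and that the limits satisfy $w<a$ and $H_0+\ell^2/a^2<H_2$. Then there is $\gamma>0$ such that, uniformly over unit vectors $\Phi\in\mathcal F$ and $t\ge0$,*
$$|p(t)-p(0)|\le o(1)+te^{-\gamma d}.$$

Part 2 covers the regime in the proof of [LSL23, Proposition 4.2]. There the parameters converge, and $h=4\delta/(\sqrt2\,\omega d)$ with $\delta=O(H_0)$, so $\ell^2/a^2=O(H_0)\ll H_2$. In that regime, QTW finds $W_+$ with constant probability in polynomial time only if its initial state already has constant mass there.

*Proof of part 1.* Let $f^{\rm rad}$ equal $f$ on $W_-$ and $H_2$ elsewhere. The difference $f-f^{\rm rad}$ is bounded by $H_2$ and vanishes outside $B_v\cup W_+\subset\mathcal C_v$. Evolution with potential $f^{\rm rad}$ keeps $\Phi$ radial, and a radial unit vector has norm at most $e^{-d/16}$ on $\mathcal C_v$ by Lemma 2.1. By Duhamel's formula, the two evolutions of $\Phi$ differ by at most $H_2te^{-d/16}$. The triangle inequality finishes the proof. ∎

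*Proof of part 2.* Put $\rho=|y|$, $Q=f+\ell^2/\rho^2$, and $Q_*=\inf Q$. Note that $Q_*\le H_0+\ell^2/a^2$. For $d\ge4$, Hardy's inequality in $y\in\mathbb R^{d-1}$ states that $\int|\nabla_yu|^2\ge\frac{(d-3)^2}{4}\int|u|^2/\rho^2$. It gives
$$H[u]\ge\int Q|u|^2. \tag{8}$$

*Low-energy states concentrate where $Q$ is minimal.* Let $u=\rho^{-(d-2)/2}g(s,\rho)$, with $g$ real, smooth, and compactly supported in $\rho>0$. Integration by parts and $(d-2)(d-4)<(d-3)^2$ give
$$\frac{H[u]}{\|u\|^2}\le\frac{\int(h^2|\nabla g|^2+Qg^2)\,ds\,d\rho}{\int g^2\,ds\,d\rho}.$$
For each $\epsilon>0$, the set $\{Q<Q_*+\epsilon\}$ in the $(s,\rho)$ half-plane contains a disc inside a well or the bridge. Its radius can be chosen independently of $d$, because the parameters converge. Two trial functions with disjoint supports in this disc give $E_1\le Q_*+\epsilon+O_\epsilon(h^2)$.

So $E_1\le Q_*+o(1)$, which lies below the essential spectrum $[H_2,\infty)$. By (8), uniformly over unit vectors $\Psi\in\mathcal F$,
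$$\int(Q-Q_*)|\Psi|^2=o(1). \tag{9}$$

Let $Z$ be the union of the plateau and $W_+\cap\{s\le2b-a/4\}$. On $W_+$ we have $Q(s,\rho)=Q(2b,\rho)+\omega^2(s-2b)^2/2$, and on the plateau $Q\ge H_2$. Hence, for large $d$, $Q\ge Q_*+3\eta$ on $Z$ for a constant $\eta>0$. By (9), states in $\mathcal F$ have mass $o(1)$ on $Z$.

*A slab in front of the target is almost empty.* We use Agmon's exponential weights [Agm82]. Let $J=(2b-a/2,\,2b-a/4)$. The slab $\Sigma=\{s\in J\}$ misses $W_-$ and $B_v$, so $\Sigma\subset Z$. Put $F(s)=\sqrt\eta\,\mathrm{dist}(s,\mathbb R\setminus J)$ and $u=e^{F/h}\psi_j$ for $j\in\{0,1\}$.

Integration by parts gives $H[u]-E_j\|u\|^2=\int|F'|^2u^2$. By (8),
$$\int\big(Q-E_j-|F'|^2\big)u^2\le0 .$$
On $\Sigma$ the bracket is at least $\eta$ for large $d$. Off $\Sigma$ it is at least $-o(1)$, and there $u=\psi_j$. Thus $\int_\Sigma u^2=o(1)$. On the middle third $\Sigma'$ of the slab we have $F\ge\sqrt\eta\,a/12$. Since $h=\Theta(1/d)$, it follows that $\|\mathbf 1_{\Sigma'}\psi_j\|\le e^{-\Omega(d)}$.

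*Almost no probability crosses the slab.* Let $\theta(s)$ rise smoothly from $0$ to $1$ across the middle third of $J$, with $|\theta'|=O(1)$. For $\Phi_t=e^{-itH}\Phi\in\mathcal F$,
$$\Big|\frac{d}{dt}\int\theta|\Phi_t|^2\Big|=2h^2\Big|\mathrm{Im}\int\theta'\,\overline{\Phi_t}\,\partial_s\Phi_t\Big|\le2h\sqrt{E_1}\,\|\theta'\|_\infty\|\mathbf 1_{\Sigma'}\Phi_t\|\le e^{-\gamma d}$$
for some $\gamma>0$ and all large $d$. Finally, $\theta=\mathbf 1_{W_+}$ outside $Z$, so $p(t)=\int\theta|\Phi_t|^2+o(1)$ uniformly in $t$. Integrating in time proves the claim. ∎
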